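# Existence and Sharp Regularity of Dual Solutions in Multidimensional Control Problems with a Scalar State

Claude

*Autonomous unpublished manuscript*

PICKENHAIN [16] verifies minimality in multidimensional control problems by a $C^1$-solution $S$ of a Hamilton–Jacobi inequality, obtained from a linear or quadratic ansatz. We ask which minima possess such an $S$ at all. Suppose that the state is scalar, the control is its gradient, the data are smooth with the strengthened Legendre condition, and the restrictions are inactive along the smooth function under test. Then $S$ exists exactly for the strict weak local minima. It can be chosen in $C^{1,\gamma}$ exactly when the functional grows with exponent $1+1/\gamma$, and for $\gamma>1/3$ the quadratic ansatz already suffices. If, moreover, the problem is coercive and its global minimizers form a compact set of such smooth functions, then KLÖTZLER's dual problem has a solution if and only if the minimizer is unique. A Lipschitzian solution which is smooth in the interior exists in either case. The passage from a local to a global $S$ is also proved for coercive problems with continuous data and active restrictions.

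Key words: *Duality, multidimensional control problems, Hamilton–Jacobi inequality, calibrations, degenerate minima*

AMS subject classification: 49 N 15, 49 K 10, 49 K 20

## 1. Introduction

Throughout, $\Omega\subset\mathbb R^m$, $m>1$, is a bounded domain with $C^\infty$-boundary, and $d(t)=\operatorname{dist}(t,\partial\Omega)$. We consider the problem (P) of [16] for one state variable:

$$\text{Minimize}\quad J(x,u)=\int_\Omega r(t,x(t),u(t))\,dt \tag{1}$$

subject to

$$\nabla x=g(t,x,u),\quad f_i(t,x,u)\ge0\ \ (i=1,\dots,l)\quad\text{a.e. on }\Omega,\qquad x=\varphi\ \text{ on }\partial\Omega. \tag{2}$$

The functions $r,g,f_i$ are continuous on $\bar\Omega\times\mathbb R\times\mathbb R^q$, and $l=0$ is allowed. We put

$$W=\{(t,\xi,v)\in\bar\Omega\times\mathbb R\times\mathbb R^q\mid f_i(t,\xi,v)\ge0\ (i=1,\dots,l)\}.$$

A pair satisfying (2) is *admissible* if $x$ is continuous and piecewise $C^1$ and $u$ is piecewise continuous. It is a *(strict) weak local minimum* if it is a (the only) minimizer among the admissible pairs uniformly close to it.

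The following conditions will be assumed only where this is stated.

**(V)** $q=m$, $g(t,\xi,v)=v$, $r\in C^\infty(\bar\Omega\times\mathbb R\times\mathbb R^m)$, and $r_{vv}$ is positive definite.

Under (V) we write $J(x)=J(x,\nabla x)$. We call $x$ *regular* if $x\in C^\infty(\bar\Omega)$, $x=\varphi$ on $\partial\Omega$, and $f_i(t,x,\nabla x)>0$ on $\bar\Omega$ for all $i$.

**(C)** For every $N$ there is a $C_N$ with $r\ge N(|v|+|g|)-C_N$ on $W$.

This holds, for instance, if $W$ is compact. Under (C), a *generalized process* $(x,\nu)$ consists of an $x\in W^{1,1}(\Omega)$ with trace $\varphi$ and a measurable family of probability measures $\nu_t$ on $\{v\mid(t,x(t),v)\in W\}$ such that

$$J(x,\nu):=\int_\Omega\!\int r(t,x(t),v)\,d\nu_t\,dt<\infty,\qquad \nabla x(t)=\int g(t,x(t),v)\,d\nu_t\ \text{ a.e.}$$

The word *optimal* always refers to this class.

**(R)** An optimal process exists, all optimal states are regular, and they form a compact subset $\mathcal M$ of $C^{2,1/2}(\bar\Omega)$.

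All three conditions hold if $l=0$, $g=v$, $\varphi$ is smooth and $r=\frac12|v|^2+V(t,\xi)$, where $V$ is smooth, bounded below, and $\xi V_\xi\ge0$ for large $|\xi|$. Indeed, truncation bounds the minimizers uniformly, and elliptic estimates then give (R).

The letters $c,C$ denote positive constants which may change from line to line.

## 2. The dual problem and its certificates

For $S:\bar\Omega\times\mathbb R\to\mathbb R^m$ we introduce the *defect*

$$\Lambda_S(t,\xi,v)=r(t,\xi,v)-\operatorname{div}_tS(t,\xi)-S_\xi(t,\xi)\cdot g(t,\xi,v).$$

With the exterior unit normal $n$, the dual problem of KLÖTZLER [12] reads

$$\text{(D)}\qquad\text{maximize } L(S)=\int_{\partial\Omega}S(t,\varphi(t))\cdot n\,do\quad\text{over } S\in C^1(\bar\Omega\times\mathbb R;\mathbb R^m)\text{ with }\Lambda_S\ge0\text{ on }W.$$

As in [16, Assertion 3], differentiability is required up to the boundary. Gauss' theorem gives

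$$J(x,\nu)-L(S)=\int_\Omega\!\int\Lambda_S(t,x(t),v)\,d\nu_t\,dt \tag{3}$$

for $S\in C^1$ and admissible pairs, $\nu_t=\delta_{u(t)}$. Under (C), the identity holds for all generalized processes if $S$ is Lipschitzian on $\bar\Omega\times\mathbb R$ and $C^1$ outside

$$\Gamma=\{(t,\varphi(t))\mid t\in\partial\Omega\}.$$

We say that $(t,\xi,v)$ lies *over* a set $U$ if $(t,\xi)\in U$. Neighbourhoods in $\bar\Omega\times\mathbb R$ are relative ones.

**Definition 1.** Let $(x^0,u^0)$ be admissible, with $u^0$ continuous. A function $S\in C^1(\bar\Omega\times\mathbb R;\mathbb R^m)$ is a *local certificate* for this pair if $\Lambda_S$ vanishes on the graph of $(x^0,u^0)$ and is non-negative on a neighbourhood of this graph in $W$.

By (3), a local certificate proves weak local minimality [16, Assertion 3], and one with $\Lambda_S\ge0$ on all of $W$ proves global minimality [16, Assertion 2]. In [16] the existence of a global certificate remains a hypothesis, and local ones are constructed as polynomials of degree at most two in $\xi$. Our question is: *which minima have a certificate, and what is gained by going beyond the quadratic ansatz?*

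Theorem 1 answers the local question for regular functions under (V). Theorem 3 answers the global one under (V), (C) and (R). Theorem 2 connects the local and the global question under (C) alone.

**Remark.** For $m>1$, the earlier general results known to us concern the value of (D). Its relation to flow problems was studied in [13, 15], and duality with occupation measures is proved in [7]. For scalar states, absence of a gap was shown by BOUCHITTÉ and FRAGALÀ [4] and by KORDA and RÍOS-ZERTUCHE [14]. The authors of [4] single out the existence of a dual solution as a major issue. Explicit solutions for special problems, sometimes singular on $\partial\Omega$, occur in [6].

Classical field theory [10] gives a smooth local certificate if the second variation is positive definite. In weak KAM theory, where $m=1$, critical subsolutions of class $C^1$ and $C^{1,1}$ were constructed by FATHI and SICONOLFI [8] and by BERNARD [3]. We know of no earlier necessary and sufficient criterion for attainment in the non-convex case with $m>1$.

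We use three ideas from elsewhere. The leaves in Assertion 1 are analogous to the constant mean curvature leaves near a degenerate minimal surface, see [5]. The decomposition into level sets in Assertion 5 underlies [4, 14]. The correspondence between growth and dual smoothness has a model in convex analysis [2].

## 3. On certificates for weak local minima

In this section (V) holds, and $E(x)=r_\xi(t,x,\nabla x)-\operatorname{div}[r_v(t,x,\nabla x)]$ denotes the Euler expression. For Schauder theory and maximum principles we refer to [11].

### 3.1. The order of a minimum

Let $x^0$ be a regular weak local minimum and $z=\int_\Omega x^0dt$. Then $E(x^0)=0$, and the Jacobi operator along $x^0$,

$$\mathcal Ah=-\operatorname{div}(r_{vv}\nabla h)+(r_{\xi\xi}-\operatorname{div}r_{\xi v})h,$$

has first Dirichlet eigenvalue $\lambda_1\ge0$.

**Assertion 1.** *For $(s,b)$ near $(z,0)$ the system*

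$$E(X)=\kappa\ \text{ in }\Omega,\qquad X=\varphi+b\ \text{ on }\partial\Omega,\qquad\int_\Omega X\,dt=s \tag{4}$$

*has exactly one solution $(X(\cdot,s,b),\kappa(s,b))$ near $(x^0,0)$ in $C^{2,1/2}(\bar\Omega)\times\mathbb R$. It is $C^\infty$ in $(t,s,b)$, the linearization of (4) is invertible there, and $X_s\ge cd$.*

*The function $G_0(s)=J(X(\cdot,s,0))-J(x^0)$ satisfies $G_0\ge0$ and $G_0'=\kappa(\cdot,0)$, and $G_0''(z)>0$ holds if and only if $\lambda_1>0$. For admissible $x$ near $x^0$ in $W^{1,\infty}$ and $s=\int_\Omega x\,dt$,*

$$J(x)-J(x^0)\ge G_0(s)+c\,\|x-X(\cdot,s,0)\|_{H^1}^2. \tag{5}$$

**Proof.** The eigenvalue $\lambda_1$ is simple and has an eigenfunction $e_1\ge cd$. Hence the second variation at $x^0$ is positive on $\{h\in H_0^1\setminus\{0\}\mid\int h\,dt=0\}$. By Gårding's inequality it is coercive there.

The linearization $(h,\kappa)\mapsto(\mathcal Ah-\kappa,h|_{\partial\Omega},\int h\,dt)$ is therefore injective. Being Fredholm of index zero, it is invertible. The implicit function theorem and Schauder theory give the solution and its smoothness.

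At $(z,0)$ we have $\mathcal AX_s=\kappa_s$, $X_s|_{\partial\Omega}=0$ and $\int X_s\,dt=1$. If $\lambda_1=0$, testing with $e_1$ gives $\kappa_s=0$, so $X_s$ is a positive multiple of $e_1$. If $\lambda_1>0$, then $\mathcal A^{-1}1\ge cd$ by the maximum principle and Hopf's lemma, and $X_s=\kappa_s\mathcal A^{-1}1$ with $\kappa_s>0$. In both cases $X_s\ge cd$. This persists near $(z,0)$, because $X_s$ vanishes on $\partial\Omega$ and varies continuously in $C^1(\bar\Omega)$.

The functions $X(\cdot,s,0)$ are regular, so $G_0\ge0$. Moreover $G_0'=\int E(X)X_s\,dt=\kappa$.

Finally, $h=x-X(\cdot,s,0)$ has zero trace and zero mean, so the first variation at $X(\cdot,s,0)$ vanishes on $h$. Along the segment from this function to $x$, the second variation differs from that at $x^0$ by $o(1)\|h\|_{H^1}^2$. Taylor's formula gives (5). ∎

**Definition 2.** The *order* $2k\in\{2,4,\dots,\infty\}$ of the minimum $x^0$ is the order of vanishing of $G_0$ at $z$.

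By (5), the minimum is strict if and only if $G_0(s)>0$ for all $s\ne z$ near $z$. Since $\|X(\cdot,s,0)-x^0\|_{H^1}$ is comparable to $|s-z|$, it also follows from (5) that, for $2\le\theta<\infty$, the growth condition

$$J(x)-J(x^0)\ge c\,\|x-x^0\|_{H^1}^{\theta}\quad\text{for admissible $x$ near $x^0$ in }W^{1,\infty} \tag{6}$$

holds if and only if $\theta\ge2k$.

The leaves $X(\cdot,s,0)$ all meet in $\Gamma$. We now separate them there.

**Assertion 2.** *Let $G_0>0$ on $(z,z+\rho]$, with $\rho$ small. Then there is a $\beta\in C^\infty[z,z+\rho]$, vanishing to infinite order at $z$ and with $\beta'>0$ elsewhere, such that*

$$y(t,s)=X(t,s,\beta(s)),\qquad G(s)=\int_z^s\kappa(\sigma,\beta(\sigma))\,d\sigma$$

*satisfy $y_s\ge c(d+\beta')$ and $\frac12G_0\le G\le2G_0$. If $k<\infty$, these inequalities also hold for $\beta=\delta(s-z)^{2k-1}$ with small $\delta>0$. The same is true to the left of $z$.*

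**Proof.** Summing bump functions on dyadic intervals with rapidly decreasing coefficients, we obtain a smooth $\beta'$, flat at $z$, with

$$0<\beta'(s)\le\delta\min\Big\{1,\min_{[s,z+\rho]}G_0\Big\}\qquad(s>z).$$

Put $\beta(z)=0$. For this $\beta$, and for the power function, we have $\beta'\le C\delta$ and $(s-z)\beta(s)\le C\delta G_0(s)$. Hence $|G-G_0|\le C(s-z)\beta\le C\delta G_0$.

Since $X_b=1$ on $\partial\Omega$, we have $X_b\ge1-Cd$. Thus $y_s=X_s+\beta'X_b\ge(c-C\delta)d+\beta'$. It remains to take $\delta$ small. ∎

### 3.2. Construction of S from a family of leaves

**Assertion 3.** *There is a continuous linear operator $\mathcal B$ from $\{\phi\in C^\infty(\bar\Omega)\mid\int\phi\,dt=0\}$ to $C^\infty(\bar\Omega;\mathbb R^m)$ with $\operatorname{div}\mathcal B\phi=\phi$ and*

$$|\mathcal B\phi|\le d\max_{\partial\Omega}|\phi|+Cd^2, \tag{7}$$

*where $C$ is uniform on bounded subsets of $C^\infty(\bar\Omega)$.*

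**Proof.** Let $j$ be the volume density in normal coordinates near $\partial\Omega$. The field $j^{-1}\big(\int_0^dj\phi\big)\nabla d$, with the integral taken along normals, has divergence $\phi$. Multiply it by a fixed cut-off function equal to $1$ near $\partial\Omega$.

The remaining error in the divergence has zero mean and is supported in a fixed smooth subdomain $\Omega'\Subset\Omega$. We remove it by Bogovskii's operator, a linear right inverse of the divergence on the functions of zero mean in $C_c^\infty(\Omega')$. This operator has values in $C_c^\infty(\Omega';\mathbb R^m)$ and is bounded in all $H^i$-norms [9, Section III.3].

On $\partial\Omega$ the resulting field vanishes and has inner normal derivative $\phi\nabla d$. This gives (7). ∎

**Definition 3.** Let $Z\ne\emptyset$ be a compact subset of the interior of a compact interval $I$, with $z_-=\min Z$ and $z_+=\max Z$. A function $y\in C^\infty(\bar\Omega\times I)$ is a *family of leaves over $Z$* if the following conditions hold.

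1. $\int_\Omega y\,dt=s$, $\ y=\varphi+\beta(s)$ on $\partial\Omega$, and $y_s\ge c(d+\beta')$.
2. $\beta=\beta''=0$ on $[z_-,z_+]$, and $\beta'>0$ on $I\setminus[z_-,z_+]$.
3. The function $G(s)=\int_{z_-}^s\int_\Omega E(y)y_s\,dt\,d\sigma$ vanishes on $Z$. For $s$ near $Z$ we have $E(y(\cdot,s))\equiv G'(s)$, and $G(s)>0$ if $s\notin Z$.

The leaves are in general not extremals, and $G'$ may change sign infinitely often near $Z$. Hilbert's invariant integral therefore needs a correction.

**Assertion 4.** *Let $y$ be a family of leaves over $Z$, and let $K$ be the union of the graphs of $y(\cdot,z)$, $z\in Z$. On a neighbourhood $U$ of $K$ there is a Lipschitzian $S$, of class $C^\infty$ outside $\Gamma$, with the following properties.*

*(a) $\Lambda_S(t,\xi,v)\ge0$ for all $(t,\xi)\in U\setminus\Gamma$ and $v\in\mathbb R^m$. Equality holds exactly if $(\xi,v)=(y,\nabla y)(t,z)$ for some $z\in Z$.*

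*(b) If $Z=\{z\}$, then $S\in C^1$, and (a) holds on all of $U$.*

*(c) If in addition $\beta=\delta(s-z)^{2k-1}$ and $G=O((s-z)^{2k})$, then $S\in C^{1,1/(2k-1)}$. For $k=1$ we even have $S\in C^\infty$.*

**Proof.** *Step 1: Definition of $S$.* Choose $\tilde G\in C^\infty(I)$ equal to $G$ near $Z$ and positive outside $Z$. For $0<\varepsilon\le1$ put

$$\Theta=G\,y_s+\varepsilon\tilde G^2(1-|\Omega|y_s),\qquad\phi=E(y)y_s-\Theta_s,\qquad P=r_v(t,y,\nabla y).$$

Since $\int y_s\,dt=1$, we have $\int\Theta\,dt=G$ and $\int\phi\,dt=0$. Choose a smooth $\Sigma^0$ with $\operatorname{div}\Sigma^0=r(t,y,\nabla y)|_{s=z_-}$, and set

$$\Sigma(t,s)=\Sigma^0(t)+\int_{z_-}^s(Py_s+\mathcal B\phi)\,d\sigma .$$

The identity $\partial_s[r(t,y,\nabla y)]=E(y)y_s+\operatorname{div}(Py_s)$, together with $\Theta(\cdot,z_-)=0$, gives

$$r(t,y,\nabla y)-\operatorname{div}_t\Sigma=\Theta. \tag{8}$$

The map $\Phi(t,s)=(t,y(t,s))$ sends $\bar\Omega\times I$ onto the region between two disjoint smooth graphs, and this region is a neighbourhood of $K$. Outside $\Phi^{-1}(\Gamma)=\partial\Omega\times[z_-,z_+]$ it is a diffeomorphism. If $z_-<z_+$, then $y_s=0$ and $\Sigma_s=0$ on that set. Thus $S\circ\Phi=\Sigma$ defines a continuous $S$, smooth outside $\Gamma$, with

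$$S_\xi\circ\Phi=P+w,\qquad S_{t_\alpha}\circ\Phi=\Sigma_{t_\alpha}-(P+w)y_{t_\alpha},\qquad w:=\mathcal B\phi/y_s. \tag{9}$$

By (7), $w$ is bounded, so $S$ is Lipschitzian.

From (8) and (9) we obtain, for $p\in\mathbb R^m$,

$$\Lambda_S(t,y,\nabla y+p)=\Theta+\mathcal E(p)-w\cdot p, \tag{10}$$

where $\mathcal E(p)=r(t,y,\nabla y+p)-r(t,y,\nabla y)-P\cdot p$. By (V), $\mathcal E(p)\ge c_0\min\{|p|^2,|p|\}$ with some $c_0>0$. Consequently,

$$\Lambda_S\ge\Theta-|w|^2/(4c_0)\qquad\text{wherever }|w|\le c_0. \tag{11}$$

*Step 2: Choice of $\varepsilon$.* If $z_-=z_+$, take $\varepsilon=1$. Otherwise let $s\in[z_-,z_+]$. On $\partial\Omega$ we have $y_s=y_{ss}=0$, so $\phi=-2\varepsilon\tilde G\tilde G'$ there. With $C$ independent of $\varepsilon$, it follows that

$$|w|\le C(\varepsilon\tilde G+d),\qquad\Theta\ge\varepsilon\tilde G^2-Cd.$$

By (11) we can fix $\varepsilon$ so small that

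$$\Lambda_S\ge\tfrac12\varepsilon\tilde G^2-Cd\qquad\text{for }s\in[z_-,z_+]\text{ and small }d. \tag{12}$$

*Step 3: The sign of the defect.* For $s$ near $Z$ we have $\tilde G=G$ and $E(y)=G'$. The terms $G'y_s$ in $\phi$ cancel, and

$$\phi=G\phi_0,\qquad\phi_0=-(1-\varepsilon|\Omega|G)\,y_{ss}-2\varepsilon G'(1-|\Omega|y_s),\qquad\int_\Omega\phi_0\,dt=0.$$

Both $\beta''$ and $G'$ vanish on $Z$. Hence $\eta(s)=\max_{\partial\Omega}|\phi_0|$ tends to zero with $\operatorname{dist}(s,Z)$. Near $Z$ we get

$$|w|\le CG(\eta+d),\qquad\Theta\ge cGd+\varepsilon G^2.$$

By (11) there is a $\rho>0$ such that $\Lambda_S\ge\Theta/2>0$ for $0<\operatorname{dist}(s,Z)<\rho$. For $s\in Z$, formula (10) reduces to $\Lambda_S=\mathcal E(p)$.

Shrink $I$ to a neighbourhood of $[z_-,z_+]$ inside $(z_--\rho,z_++\rho)$. For $s\in I$ with $\operatorname{dist}(s,Z)\ge\rho$, the function $\tilde G$ is bounded away from zero. Hence (12) gives $\Lambda_S>0$ for these $s$ and $d<d_0$, with some $d_0>0$. So (a) holds on

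$$U=\Phi(\bar\Omega\times I)\setminus\Phi(\{d\ge d_0,\ \operatorname{dist}(s,Z)\ge\rho\}).$$

The removed set is compact and disjoint from $K$.

*Step 4: Regularity for $Z=\{z\}$.* Now $\Phi$ is a homeomorphism, and $w=G\,\mathcal B\phi_0/y_s=O(G)$ extends continuously by zero to $\partial\Omega\times\{z\}$. By (9) and (10), this proves (b).

In case (c) we have $|\mathcal B\phi_0|\le Cy_s$ and $y_s\ge c(s-z)^{2k-2}$. Therefore

$$|\nabla_{t,s}w|\le C(|G'|+G/y_s)\le C,$$

and the right-hand sides of (9) are Lipschitzian in $(t,s)$. Moreover, $|y(t,s)-y(t,s')|\ge c|s-s'|^{2k-1}$, so $\Phi^{-1}$ is Hölder continuous with exponent $1/(2k-1)$. If $k=1$, then $y_s\ge c$, and both $w$ and $\Phi^{-1}$ are smooth. ∎

### 3.3. The converse of the local sufficiency criterion

**Theorem 1.** *Assume (V), and let $x^0$ be regular.*

*(a) $x^0$ has a local certificate if and only if it is a strict weak local minimum.*

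*(b) For $0<\gamma\le1$, it has a local certificate of class $C^{1,\gamma}$ if and only if (6) holds with $\theta=1+1/\gamma$. Thus the best exponent for a minimum of finite order $2k$ is $1/(2k-1)$, and no positive exponent is possible for infinite order.*

*(c) If there is a local certificate of class $C^{1,\gamma}$ with $\gamma>1/3$, then there is a smooth one which is quadratic in $\xi$ and whose defect has a positive definite Hessian in $(\xi,v)$ along $x^0$.*

**Proof.** Let $x^0$ be a strict weak local minimum. Applying Assertion 2 on both sides of $z$ gives a family of leaves over $\{z\}$. If $k<\infty$, we use the power function $\beta$. Assertion 4 and a cut-off give the certificates required in (a) and (b).

Conversely, let $S$ be a local certificate. Then $x^0$ is a weak local minimum, and Assertion 1 applies. For small $\tau=|s-z|>0$ put $x=X(\cdot,s,0)$ and $h=x-x^0$.

Near the graph of $(x^0,\nabla x^0)$ the restrictions are inactive, $\Lambda_S\ge0$, and the Hessian of $\Lambda_S$ in $v$ is the bounded matrix $r_{vv}$. The gradient $\nabla_v\Lambda_S=r_v-S_\xi$ vanishes on this graph. A gradient step in $v$ therefore shows that $\Lambda_S\ge c|r_v-S_\xi|^2$ near the graph. By (3),

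$$G_0(s)\ge c\int_\Omega|r_v(t,x,\nabla x)-S_\xi(t,x)|^2dt\ge c\int_\Omega\big(c|\nabla h|-C|h|-\omega(|h|)\big)_+^2\,dt,$$

where $\omega$ is a modulus of continuity of $S_\xi$ near the graph of $x^0$.

Since $X_s\ge cd$ and $X_s|_{\partial\Omega}=0$, we have $|h|\le C_1\tau d$, and $|\nabla h|\ge c\tau$ in a fixed collar of $\partial\Omega$. Integrating only over $\{d<\ell\}$, we find $c_1,\ell_0>0$, independent of $s$, such that

$$G_0(s)\ge c\,\tau^2\ell\qquad\text{whenever }0<\ell\le\ell_0\text{ and }\omega(C_1\tau\ell)\le c_1\tau. \tag{13}$$

Such an $\ell$ always exists. Hence $G_0(s)>0$, and the minimum is strict. If $S\in C^{1,\gamma}$, we may take $\ell=c\tau^{1/\gamma-1}$. Then $G_0(s)\ge c\tau^{1+1/\gamma}$, that is, $2k\le1+1/\gamma$. This proves (a) and (b).

If $\gamma>1/3$, then $k=1$, so $\lambda_1>0$. The solution of $\mathcal A\psi=1$, $\psi|_{\partial\Omega}=1$, is then positive on $\bar\Omega$. With $r$ and its derivatives evaluated along $x^0$, choose a smooth $a$ with $\operatorname{div}a=r$ and put

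$$S=a+r_v\,(\xi-x^0)+\tfrac12\big(r_{\xi v}+r_{vv}\nabla\psi/\psi\big)(\xi-x^0)^2 .$$

The defect and its first derivatives in $(\xi,v)$ vanish along $x^0$. Its Hessian is the positive definite form

$$(h,p)\mapsto(p-h\nabla\psi/\psi)^\top r_{vv}\,(p-h\nabla\psi/\psi)+h^2/\psi .$$

This proves (c). ∎

**Remark.** The conclusion of (c) is the situation of [16, Theorem 2], with the inactive restrictions omitted. Under the assumptions of Theorem 1, therefore, no $C^2$-function $S$ certifies a weak local minimum which the quadratic ansatz misses.

**Remark.** For Theorem 1 it suffices that $r_{vv}$ be positive definite along $x^0$. Write $r$ as its second-order Taylor polynomial in $(\xi,v)$ along $x^0$ plus a remainder, and cut off the remainder at a small scale. The new integrand satisfies (V) and agrees with $r$ near the graph.

## 4. On solutions of the dual problem

### 4.1. From local to global certificates

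In this subsection we assume only (C). The data are merely continuous, and the restrictions may be active.

Let $(x^-,u^-)$ and $(x^+,u^+)$ be optimal admissible pairs with states in $C^1(\bar\Omega)$. We consider open sets of two types:

(i) $O=\{(t,\xi)\mid t\in\Omega,\ x^-(t)<\xi<x^+(t)\}$, where $x^-<x^+$ in $\Omega$;

(ii) $O=\{(t,\xi)\in\mathbb R^{m+1}\mid\xi>x^-(t)\}$ or $O=\{(t,\xi)\in\mathbb R^{m+1}\mid\xi<x^+(t)\}$, where the state is extended to a $C^1$-function on $\mathbb R^m$.

Such a set is a *gap* if $(t,x(t))\notin O$ a.e. for every optimal state $x$. We write $W_O$ for the part of $W$ over $O$.

**Assertion 5.** *Let $O$ be a gap, and let $S$ be Lipschitzian on $\bar\Omega\times\mathbb R$ and $C^1$ outside $\Gamma$. Suppose that $\Lambda_S$ vanishes along the pairs bounding $O$ and that $W_O\cap\{\Lambda_S\le0\}$ is compact. Then there is a $T\in C^\infty(\mathbb R^{m+1};\mathbb R^m)$ with bounded derivatives such that $\Lambda_{S+T}>0$ on $W_O$, and $\Lambda_{S+T}=\Lambda_S$ except over a compact subset of $O$.*

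**Proof.** In case (ii) we treat the upper gap and put $x^+=\infty$. The lower gap follows by reflection.

*Step 1: Separation.* For a divergence-free field $\sigma=(\sigma',\sigma_{m+1})\in C_c^\infty(O;\mathbb R^{m+1})$ put $T(t,\xi)=\int_{-\infty}^\xi\sigma'(t,\eta)\,d\eta$. Then $T_\xi=\sigma'$ and $\operatorname{div}_tT=-\sigma_{m+1}$, so

$$\Lambda_{S+T}=\Lambda_S-\sigma\cdot(g,-1).$$

Suppose that none of these functions is positive on all of $W_O$.

Choose $0\le\chi\in C_c(W_O)$ with $\chi=1$ on $\{\Lambda_S\le0\}$, and put $\omega=\chi+|\Lambda_S|>0$. The functions $\Lambda_S/\omega$ and $\sigma\cdot(g,-1)/\omega$ extend continuously to the one-point compactification $\hat W$ of $W_O$, with values $1$ and $0$ at infinity. For the second function this follows from (C).

The affine space of the functions $\Lambda_{S+T}/\omega$ misses the open cone of strictly positive functions in $C(\hat W)$. By the Hahn–Banach theorem, some probability measure $\hat\mu$ on $\hat W$ gives all of them a non-positive integral. It cannot be concentrated at infinity. Hence $\mu=\omega^{-1}\hat\mu|_{W_O}$ is non-zero, and

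$$\int|\Lambda_S|\,d\mu<\infty,\qquad\int\Lambda_S\,d\mu\le0,\qquad\int\sigma\cdot(g,-1)\,d\mu=0\ \text{ for all }\sigma. \tag{14}$$

*Step 2: Level sets.* By (C), $(1+|g|)/\omega$ is bounded over compact subsets of $O$. So the projection $\varrho$ of $\mu$ onto $O$ is a Radon measure. Disintegrate $\mu$ over $\varrho$ into probability measures $\mu_{t,\xi}$, and let $\bar g$ and $\bar\Lambda$ be the corresponding means of $g$ and $\Lambda_S$.

By de Rham's theorem, a vector distribution annihilating all divergence-free test fields is a gradient [17, Chapter I, Proposition 1.1]. Thus (14) gives $(\bar g,-1)\varrho=DF$ for some $F\in BV_{\rm loc}(O)$.

For $O_\tau=\{F>\tau\}$, the coarea formula [1, Theorem 3.40] states that $DF=\int D1_{O_\tau}d\tau$ and $|DF|=\int|D1_{O_\tau}|\,d\tau$. Hence, for a.e. $\tau$, the measure $D1_{O_\tau}$ has the same direction as $DF$:

$$D1_{O_\tau}=(\bar g,-1)\varrho_\tau,\qquad\varrho_\tau\ge0,\qquad\varrho=\int\varrho_\tau\,d\tau. \tag{15}$$

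In particular, $1_{O_\tau}$ is non-increasing in $\xi$. Up to a null set, $O_\tau=\{(t,\xi)\in O\mid\xi<x_\tau(t)\}$ with a measurable $x_\tau$, $x^-\le x_\tau\le x^+$. Integration in $\xi$ shows that $\varrho_\tau$ is the image of Lebesgue measure on $\Omega_\tau=\{x^-<x_\tau<x^+\}$ under $t\mapsto(t,x_\tau(t))$.

Since $\varrho$ is carried by $\bar\Omega\times\mathbb R$, for a.e. $\tau$ we have $\Omega_\tau\subset\Omega$ up to a null set. Condition (C) and the Lipschitz property of $S$ give $|r|+|g|\le C(1+|\Lambda_S|)$ on $W_O$. By (14) and (15), $r$ and $g$ are therefore integrable with respect to $d\mu_{t,\xi}\,d\varrho_\tau$ for a.e. $\tau$. Fix such a $\tau$ with $\varrho_\tau\ne0$.

*Step 3: $x_\tau$ is a state.* Put $\zeta=(\xi-x^-)/(x^+-x^-)$ in case (i) and $\zeta=\xi-x^-$ in case (ii). Let $h(t)=\zeta(t,x_\tau(t))$. Take $N=1$ in case (i) and any $N>0$ in case (ii).

Let $\vartheta(0)=0$ and $\vartheta'\in C_c^\infty(0,N)$, and let $\psi$ be a test function on $\Omega$ or on $\mathbb R^m$, respectively. Consider the continuous field whose $t_\alpha$-component is $\psi\vartheta'(\zeta)\zeta_\xi$, whose $\xi$-component is $-\psi\vartheta'(\zeta)\zeta_{t_\alpha}$, and whose other components vanish. It has compact support in $O$ and the continuous distributional divergence $\psi_{t_\alpha}\vartheta'(\zeta)\zeta_\xi$. By mollification we may test (15) with it, and we obtain

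$$\int\vartheta(h)\nabla\psi\,dt=-\int\psi\,\vartheta'(h)H\,dt,\qquad H=1_{\Omega_\tau}(\nabla_t\zeta+\zeta_\xi\bar g)(t,x_\tau(t)).$$

Letting $\vartheta'\uparrow1_{(0,N)}$ gives $\nabla\min\{h,N\}=1_{\{h<N\}}H$.

In case (i) this says $\nabla h=H$. In case (ii) we have $H\in L^1(\mathbb R^m)$, and $h$ is finite on a set of positive measure. Poincaré's inequality and $N\to\infty$ give $h\in W^{1,1}_{\rm loc}(\mathbb R^m)$ with $\nabla h=H$. Outside $\bar\Omega$ the function $h$ takes only the values $0$ and $\infty$, so it vanishes there.

In both cases $\nabla x_\tau=\bar g(t,x_\tau)$ on $\Omega_\tau$, and $\nabla x_\tau=\nabla x^\pm$ where $x_\tau=x^\pm$. So $x_\tau\in W^{1,1}(\Omega)$, and its trace is $\varphi$.

*Step 4: Contradiction.* Put $\nu_t=\mu_{t,x_\tau(t)}$ on $\Omega_\tau$, and $\nu_t=\delta_{u^\pm(t)}$ where $x_\tau=x^\pm$. This defines a generalized process which enters the gap and is therefore not optimal. By (3), applied to $(x^-,u^-)$, the optimal value equals $L(S)$. Using (3) again,

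$$\int\bar\Lambda\,d\varrho_\tau=J(x_\tau,\nu)-L(S)>0.$$

Since $\varrho\neq0$, integration over $\tau$ gives $\int\Lambda_S\,d\mu>0$, contrary to (14). ∎

**Assertion 6.** *Suppose that optimal processes exist and that all of them are admissible pairs with states in $C^1(\bar\Omega)$. Suppose further that distinct optimal states are strictly ordered in $\Omega$, and that the union $K$ of their graphs is compact.*

*Let $S^0$ be Lipschitzian on a neighbourhood $U$ of $K$ and $C^1$ outside $\Gamma$. Let its defect vanish along the optimal pairs and be positive on $W$ over $U\setminus K$. Then there are a smooth cut-off function $\chi$ and a smooth $R$ such that $S=\chi S^0+R$ is Lipschitzian on $\bar\Omega\times\mathbb R$, has the same defect as $S^0$ over $K$, and has positive defect on the rest of $W$.*

**Proof.** Let $\chi=1$ near $K$, with compact support in the relative interior of $U$. Put

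$$S^1=\chi S^0-(1-\chi)Mt/m,\qquad M>-\inf_Wr.$$

Outside the support of $\chi$ the defect is $r+M>0$. Together with (C), this shows that the set of points of $W$ which are not over $K$ and satisfy $\Lambda_{S^1}\le0$ is compact.

By the ordering and the compactness of $K$, the set $(\bar\Omega\times\mathbb R)\setminus K$ is covered by gaps which are pairwise disjoint in $\bar\Omega\times\mathbb R$. The compact set just found lies over finitely many of them, and its part over each is compact. Apply Assertion 5 to $S^1$ in each of these gaps and add the resulting functions $T$ to $S^1$. ∎

**Theorem 2.** *Assume (C). Let $(x^0,u^0)$ be admissible, with $x^0\in C^1(\bar\Omega)$ and $u^0$ continuous. Let $S^0$ be a local certificate whose defect, for some $\epsilon>0$, is positive at all points of $W$ with $|\xi-x^0(t)|\le\epsilon$ outside the graph of $(x^0,u^0)$. Then the following are equivalent.*

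*(a) $(x^0,u^0)$ is the only optimal process.*

*(b) (D) has a globally Lipschitzian solution whose defect vanishes on $W$ exactly along $(x^0,u^0)$.*

*This solution can be chosen in $C^{1,\gamma}$ or $C^\infty$ if $S^0$ belongs to that class.*

**Proof.** Assertion 6 and (3) show that (a) implies (b), with the stated regularity. The converse follows from (3). ∎

### 4.2. Attainment and uniqueness

We now assume (V), (C) and (R). By Jensen's inequality and strict convexity, every optimal process has $\nu_t=\delta_{\nabla x(t)}$.

**Assertion 7.** *Distinct $x,x'\in\mathcal M$ satisfy $|x-x'|\ge cd$, with $c$ depending on $x,x'$. Moreover, there is a family of leaves $y$ over $Z=\{\int_\Omega x\,dt\mid x\in\mathcal M\}$ with $\mathcal M=\{y(\cdot,z)\mid z\in Z\}$.*

**Proof.** The functions $\max\{x,x'\}$ and $\min\{x,x'\}$ satisfy (2), and their costs add up to $J(x)+J(x')$. So both are optimal, hence regular solutions of the Euler equation. Their difference $|x-x'|$ is a non-negative, non-zero solution of a linear elliptic equation. The strong maximum principle and Hopf's lemma give $|x-x'|\ge cd$.

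Thus $\mathcal M$ is strictly ordered. By compactness, $x\mapsto\int x\,dt$ is a homeomorphism onto $Z$. Denote its inverse by $z\mapsto x_z$.

For each $z\in Z$ choose $\rho_z>0$ such that the branch $X(\cdot,s,0)$ of Assertion 1 through $x_z$ exists for $|s-z|<3\rho_z$ and passes through $x_{z'}$ for all $z'\in Z$ in this interval. This is possible by local uniqueness. Suppose that the intervals $|s-z|<\rho_z$ and $|s-z'|<\rho_{z'}$ meet, with $\rho_{z'}\le\rho_z$. Then both branches are defined on the second interval and agree at $z'$. By invertibility of the linearization they agree on that whole interval. We obtain one smooth branch $X(t,s)$ on a compact neighbourhood of $Z$, with $cd\le X_s\le Cd$.

This neighbourhood contains all but finitely many components $(z,z')$ of $[z_-,z_+]\setminus Z$. On $[z_-,z_+]$ put $y=X$ outside these exceptional components. On an exceptional one, choose a smooth $\chi:[z,z']\to[0,1]$ equal to $1$ near the end points and supported so close to them that

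$$R:=x_{z'}-x_z-\int_z^{z'}\chi X_s\,ds\ge cd.$$

Define $y$ there by

$$y(\cdot,z)=x_z,\qquad y_s=\chi X_s+\frac{(1-\chi)R}{\int_z^{z'}(1-\chi)\,ds}.$$

Then $y(\cdot,z')=x_{z'}$, $y=X$ near both end points, and $y_s\ge cd$. Since $\int_\Omega R\,dt=\int_z^{z'}(1-\chi)\,ds$, we also have $\int_\Omega y_s\,dt=1$.

On $[z_-,z_+]$ the function $G$ of Definition 3 equals $J(y(\cdot,s))-\min J$. For $s\notin Z$ near $Z$, the function $X(\cdot,s)$ is admissible and not optimal, so its cost exceeds $\min J$. This gives the required sign of $G$ on $[z_-,z_+]$. It also allows us to continue $y$ beyond $z_+$ and $z_-$ by Assertion 2. With $\beta$ flat at $z_\pm$, the continuation is smooth. ∎

We can now state the global result.

**Theorem 3.** *Assume (V), (C) and (R).*

*(a) There is a Lipschitzian $S$ on $\bar\Omega\times\mathbb R$, of class $C^\infty$ outside $\Gamma$, with $L(S)=\min J$. At all points of $W$ not over $\Gamma$ its defect is non-negative, and it vanishes exactly along the minimizers.*

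*(b) The supremum in (D) equals $\min J$. It is attained if and only if (P) has exactly one minimizer.*

*(c) Let the minimizer be unique and of order $2k$, and let $0<\gamma\le1$. Then (D) has a solution of class $C^{1,\gamma}$ if and only if $2k\le1+1/\gamma$. For $k=1$ it has a solution of class $C^\infty$.*

**Proof.** Part (a) follows from Assertions 7, 4 and 6, together with (3). If $\mathcal M$ has one element, this $S$ is of class $C^1$ by Assertion 4(b), so it solves (D).

In general, fix $x^0\in\mathcal M$ and $\eta>0$, and add $\eta(\xi-x^0)^2/(1+(\xi-x^0)^2)$ to $r$. The new problem satisfies (V), (C) and (R), and $x^0$ is its only minimizer. Let $S_\eta$ be its dual solution. Then $S_\eta-\eta t/m$ is feasible for (D), with value $\min J-\eta|\Omega|$. Hence the supremum in (D) is $\min J$.

Suppose that $S$ solves (D). By (3), $\Lambda_S$ vanishes along every $x\in\mathcal M$, and by continuity it does so up to the boundary. The restrictions are inactive there, so

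$$r_v(t,\varphi(t),\nabla x(t))=S_\xi(t,\varphi(t))\qquad(t\in\partial\Omega,\ x\in\mathcal M).$$

By strict convexity, all minimizers have the same gradient on $\partial\Omega$. Assertion 7 then shows that there is only one. This proves (b).

In (c), necessity follows from Theorem 1(b), because a solution of (D) is a local certificate. For sufficiency, apply Assertion 6 to the function given by Assertions 2 and 4(c). ∎

**Example.** Let $l=0$, $\varphi=0$ and $r=\frac12|v|^2+\frac a4(1-\xi^2)^2$ with $a>0$. Then

$$J(x)-J(0)=\tfrac12\int_\Omega(|\nabla x|^2-ax^2)\,dt+\tfrac a4\int_\Omega x^4dt.$$

Let $\lambda_\Omega$ be the first Dirichlet eigenvalue of $-\Delta$.

- For $a<\lambda_\Omega$, the only minimizer is $0$, it has order $2$, and (D) has a $C^\infty$-solution.
- For $a=\lambda_\Omega$, the only minimizer is still $0$. Jensen's inequality gives $G_0(s)\ge cs^4$, and multiples of the first eigenfunction exclude quadratic growth. So the order is $4$. The problem (D) has a solution in $C^{1,1/3}$ and none in $C^{1,\gamma}$ for $\gamma>1/3$, and no quadratic ansatz is even a local certificate. The threshold in Theorem 1(c) is therefore sharp.
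- For $a>\lambda_\Omega$, zero is not a minimizer, and the minimizers occur in pairs $\pm x$. There is no duality gap, but (D) has no solution.

In the same way, $r=\frac12(|v|^2-\lambda_\Omega\xi^2)+\xi^{2k}$ realizes each exponent $1/(2k-1)$, $k\ge2$.

**Remark.** Along minimizers with active restrictions we have proved only Theorem 2, which takes the local certificate as given. The restriction to one state variable is used in the maximum principle and in the level set argument. For vector-valued states a duality gap can occur [14].

## References

[1] AMBROSIO, L., FUSCO, N., and D. PALLARA: *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford: Clarendon Press 2000.

[2] ASPLUND, E., and R. T. ROCKAFELLAR: *Gradients of convex functions.* Trans. Amer. Math. Soc. **139** (1969), 443–467.

[3] BERNARD, P.: *Existence of $C^{1,1}$ critical sub-solutions of the Hamilton–Jacobi equation on compact manifolds.* Ann. Sci. École Norm. Sup. **40** (2007), 445–452.

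[4] BOUCHITTÉ, G., and I. FRAGALÀ: *A duality theory for non-convex problems in the calculus of variations.* Arch. Ration. Mech. Anal. **229** (2018), 361–415.

[5] BRAY, H., BRENDLE, S., and A. NEVES: *Rigidity of area-minimizing two-spheres in three-manifolds.* Comm. Anal. Geom. **18** (2010), 821–830.

[6] CHERNYAVSKY, A., BRAMBURGER, J. J., FANTUZZI, G., and D. GOLUSKIN: *Convex relaxations of integral variational problems: pointwise dual relaxation and sum-of-squares optimization.* arXiv:2110.03079.

[7] FANTUZZI, G., and I. TOBASCO: *Sharpness and non-sharpness of occupation measure bounds for integral variational problems.* arXiv:2207.13570.

[8] FATHI, A., and A. SICONOLFI: *Existence of $C^1$ critical subsolutions of the Hamilton–Jacobi equation.* Invent. Math. **155** (2004), 363–388.

[9] GALDI, G. P.: *An Introduction to the Mathematical Theory of the Navier–Stokes Equations.* 2nd ed. New York: Springer 2011.

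[10] GIAQUINTA, M., and S. HILDEBRANDT: *Calculus of Variations I.* Berlin: Springer 1996.

[11] GILBARG, D., and N. S. TRUDINGER: *Elliptic Partial Differential Equations of Second Order.* 2nd ed. Berlin: Springer 1983.

[12] KLÖTZLER, R.: *On a general conception of duality in optimal control.* Lect. Notes Math. **703** (1979), 189–196.

[13] KLÖTZLER, R.: *Dualität bei Steuerungsproblemen und zugeordneten Flußproblemen II.* Z. Anal. Anw. **2** (1983), 57–74.

[14] KORDA, M., and R. RÍOS-ZERTUCHE: *The gap between a variational problem and its occupation measure relaxation.* arXiv:2205.14132.

[15] PICKENHAIN, S.: *Dualität bei Steuerungsproblemen mehrfacher Integrale.* Z. Anal. Anw. **6** (1987), 159–174.

[16] PICKENHAIN, S.: *Sufficiency conditions for weak local minima in multidimensional optimal control problems with mixed control-state restrictions.* Z. Anal. Anw. **11** (1992), 559–568.

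[17] TEMAM, R.: *Navier–Stokes Equations. Theory and Numerical Analysis.* Amsterdam: North-Holland 1977.
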